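# A RESTART STRATEGY THAT RECOVERS THE WHOLE PARETO FRONT OF PSEUDOCONVEX OBJECTIVES FROM ANY DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective descent methods, monotone or not, usually guarantee a single nearly critical point that is no worse than the starting point. We show that this guarantee suffices to recover the whole Pareto front of $m$ pseudoconvex objectives on a compact convex set, provided the method may also be run on subfamilies of the objectives. The method is used as a black box and restarted from averages of at most $m$ earlier outputs. For fixed $m$, under a quantitative form of pseudoconvexity that allows nonconvex fronts, $O(\varepsilon^{-(m-1)})$ runs approximate the front with additive error $\varepsilon$. This order is optimal and independent of the number of variables. Under the same assumption, any attainable objective vector is met within $\varepsilon$ in $O(\log^{m-1}(1/\varepsilon))$ runs. Starting points chosen in advance can do much worse, even for two strongly convex objectives: a nonmonotone trust-region method can need exponentially many of them in the dimension, and randomly started steepest descent can be no better in order than pure random sampling.

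**Keywords.** Multiobjective optimization; Multistart; Nonmonotone strategy; Pareto front approximation; Trust-region methods.

**2020 MSC.** 90C29, 90C26, 90C60.

## 1. INTRODUCTION

Let $F=(F_1,\dots,F_m)^\top$ be a vector of smooth objectives in $n$ variables. The solution of $\min F(x)$ is a set, the Pareto front, and a user normally wants to see all of it.

Descent methods treat this problem without weights. They include steepest descent [9], Newton's method [8], trust-region methods [2], and nonmonotone line searches [12]. Their convergence theorems concern one run, whose accumulation points are shown to be Pareto critical. Fronts are then drawn by repeating the run from random points. For example, Peng, Ren, Singh, and Köbis [15] prove criticality for a trust-region method with a $T_k$-type nonmonotone rule. They then assess the fronts obtained from 100 uniform starts by hypervolume, $\mathrm{IGD}^+$, and purity. Their theorem does not say whether such a front is complete, or how the starts should be chosen to make it so.

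Guarantees for the whole front are classical when the solver can be aimed. Papadimitriou and Yannakakis [14] use a routine that approximately decides whether a given objective vector can be attained. Sandwich algorithms [16] solve prescribed scalar problems. The neutrality theorems of mathematical economics [3, 5] reach a prescribed optimum by tuning the parameters of a continuous process. Methods that maintain a list of points are closer to our setting. They take descent steps for subfamilies of the objectives [4, 10] or use midpoints of large gaps [13], and we borrow both devices. As far as we know, their convergence theorems give stationarity properties and do not bound the error relative to the true front.

**Motivations and contributions.** A descent method takes no target, and we can choose only its starting point and the objectives it sees. Its output may jump with the starting point, because of backtracking, radius updates, and nonmonotone memory. It may also spend all available progress on an objective that is already good enough. We ask whether such a method can nevertheless be made to produce the entire front. Our results are the following.

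- For pseudoconvex objectives, one restart procedure recovers the whole front from every descent solver in the sense of Definition 2.2 (Theorem 4.1).
- For $\vartheta$-pseudoconvex objectives (Definition 2.1) and fixed $m$ and $\vartheta$, the error after $M$ runs is $O(M^{-1/(m-1)})$ in every dimension, which is optimal (Theorem 4.2). A prescribed attainable vector is met within $\varepsilon$ after $O(\log^{m-1}(1/\varepsilon))$ runs (Theorem 4.3).
- For convex objectives, if convex combinations of outputs are allowed, $\varepsilon^{-(m-1)/2}$ runs suffice up to logarithmic factors (Theorem 4.4). No method that produces one point per subproblem has a better exponent.
- Starts chosen in advance can fail for two strongly convex objectives. The method of [15] can need $e^{\Omega(n)}$ starts for constant accuracy (Theorem 5.1). Steepest descent with monotone or nonmonotone backtracking can need order $\varepsilon^{-(n+1)/2}$ uniform starts (Theorem 5.2). Restarts need $O(1/\varepsilon)$ runs on both problems.

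The positive results count runs of the solver, and they do not cover general nonconvex objectives.

Section 2 fixes the definitions, Section 3 states the algorithm, and Section 4 analyzes it. Section 5 treats starts chosen in advance, and Section 6 concludes.

## 2. PRELIMINARIES

Our notation is as follows:

- $[m]=\{1,\dots,m\}$, where $m\ge2$;
- $e_k$ is the $k$th unit vector, and $\mathbf 1$ is the vector of ones;
- vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

We consider
$$\min_{x\in X}F(x),\tag{2.1}$$
where $X\subset\mathbb R^n$ is nonempty, compact, and convex, and each $F_i$ is continuously differentiable near $X$. We choose units so that $0\le F_i\le1$ on $X$. Unconstrained problems are covered in Remark 2.1.

**Definition 2.1.** A function $f$ is *pseudoconvex* on $X$ if $f(y)<f(x)$ implies $\nabla f(x)^\top(y-x)<0$ for all $x,y\in X$. For $\vartheta\in(0,1]$, we call it *$\vartheta$-pseudoconvex* if
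$$f(y)<f(x)\quad\Longrightarrow\quad\nabla f(x)^\top(y-x)\le\vartheta\,\big(f(y)-f(x)\big).\tag{2.2}$$

Convex functions satisfy (2.2) with $\vartheta=1$. Two other families satisfy it with $\vartheta=\alpha/\beta$.

- If $f=h\circ p$ with $p$ convex and $0<\alpha\le h'\le\beta$ on $p(X)$, the left side of (2.2) is at most $\alpha(p(y)-p(x))$.
- If $f=p/q$ with $p\ge0$ convex, $q$ concave, and $0<\alpha\le q\le\beta$, the left side is at most $(f(y)-f(x))\,q(y)/q(x)$.

The first family contains the Fonseca test problem used in [15], whose front is nonconvex.

For a nonempty $I\subseteq[m]$, put
$$\operatorname{gap}_I(x)=\max_{y\in X}\min_{i\in I}\big(F_i(x)-F_i(y)\big).$$
This function is continuous. It vanishes exactly at the weakly Pareto optimal points of the subfamily $(F_i)_{i\in I}$.

**Definition 2.2.** A *descent solver* receives a nonempty $I\subseteq[m]$, a point $x_0\in X$, and a tolerance $\delta>0$. It returns a point $x\in X$ such that

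- (D1) $F_i(x)\le F_i(x_0)$ for all $i\in I$;
- (D2) $\operatorname{gap}_I(x)\le\delta$.

One call is a *run*. The output may be chosen adversarially, and the objectives outside $I$ may increase arbitrarily.

**Remark 2.1.** Call $x\in X$ Pareto critical for $I$ if no $y\in X$ satisfies $\nabla F_i(x)^\top(y-x)<0$ for all $i\in I$. For pseudoconvex objectives, such a point has $\operatorname{gap}_I(x)=0$. Hence any feasible method that stays in the initial level set and has a critical accumulation point satisfies (D1) and (D2) at some finite iteration. Under (2.2), a sufficient stopping test is
$$\max_{y\in X}\min_{i\in I}\nabla F_i(x)^\top(x-y)\le\vartheta\delta .$$

For coercive pseudoconvex objectives on $\mathbb R^n$, fix $x^0$ and let $X$ contain $\bigcup_i\{x:F_i(x)\le F_i(x^0)\}$ in its interior. This union contains the critical points of every subfamily, so unconstrained methods qualify too.

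The reference values $T_i(x_k)$ of [15] contain a correction term and may exceed $F_i(x_0)$. Using $\min\{T_i(x_k),F_i(x_0)\}$ in the acceptance tests gives (D1). The tests only become stricter, so the convergence argument of [15] applies under the assumptions made there.

**Definition 2.3.** [18] The *error*, or additive $\varepsilon$-indicator, of a nonempty compact set $\mathcal A\subseteq X$ is
$$E(\mathcal A)=\max_{y\in X}\ \min_{x\in\mathcal A}\ \max_{i\in[m]}\big(F_i(x)-F_i(y)\big).$$

This error controls two of the indicators reported in [15]. First, $\mathrm{IGD}^+$ averages $\min_{x\in\mathcal A}\|(F(x)-z)_+\|$ over points $z$ of the front, so it is at most $\sqrt m\,E(\mathcal A)$. Second, consider the points of $[0,1]^m$ dominated by $F(X)$ but not by $F(\mathcal A)$. They meet each line $u+\mathbb R\mathbf 1$ in a parameter interval of length at most $E(\mathcal A)$. Hence the hypervolume deficit for the reference point $\mathbf 1$ is at most $mE(\mathcal A)$.

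**Theorem 2.1.** [11] *Let $f$ be differentiable and pseudoconvex on $X$, and let $w$ lie in the open segment between $x,y\in X$. Then $f(w)\le\max\{f(x),f(y)\}$, and the inequality is strict if $f(x)\ne f(y)$.*

## 3. RESTART ALGORITHM FOR MULTIOBJECTIVE DESCENT METHODS

A *grid* consists of an integer $K\ge1$ and, for each $i$, two nonincreasing sequences: the *levels* $t_i(0),\dots,t_i(K)$ and the *thresholds* $s_i(0),\dots,s_i(K)$. We require $t_i(0)\ge1$ and $s_i(r)\le t_i(r)$. A *node* is a vector $a\in\{0,\dots,K\}^m$. We write
$$t(a)=\big(t_i(a_i)\big)_{i\in[m]},\qquad I(a)=\{i:a_i>0\}.$$
Level $0$ imposes no restriction, because $F_i\le1$.

We say that $x\in X$ *serves* the node $a$ with *label* $i\in I(a)$ if
$$F(x)\le t(a)\qquad\text{and}\qquad F_i(x)\le s_i(a_i).$$
Thus $x$ meets every level of the node and has a surplus in objective $i$.

We cannot choose the objective in which a run leaves a surplus. However, a point serving $a-e_k$ can miss the levels of $a$ only in objective $k$. Draw an arrow from $k$ to the label of that point. Along a cycle of arrows, every deficit is matched by a surplus in the same objective, and averaging removes all the deficits. Following arrows to a cycle is the device of Gale's top trading cycle algorithm [17].

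---

**Algorithm 1** Restarts from cycle averages

**Step 1 (Initialization).** Take a grid, a tolerance $\delta>0$, a point $x^0\in X$, and a finite, possibly empty, archive $\mathcal A\subseteq X$. For each $i\in[m]$, run the solver on $\{i\}$ from $x^0$ with tolerance $\delta$, and add the output to $\mathcal A$.

**Step 2 (Choice of a node).** Visit each node $a$ with $|I(a)|\ge2$ once, in order of nondecreasing $a_1+\dots+a_m$. Carry out Steps 2.1 and 2.2 if $a$ is not served by a point of $\mathcal A$ but every $a-e_k$ with $k\in I(a)$ is.

> **Step 2.1 (Starting point).** For each $k\in I(a)$, choose $x^k\in\mathcal A$ serving $a-e_k$, with label $\pi(k)$. The map $\pi:I(a)\to I(a)$ has a cycle $\Gamma$, possibly of length one. Set
> $$\bar x=\frac1{|\Gamma|}\sum_{k\in\Gamma}x^k.$$
>
> **Step 2.2 (Run).** Run the solver on $I(a)$ from $\bar x$ with tolerance $\delta$, and add the output to $\mathcal A$.

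**Step 3 (Output).** Return $\mathcal A$.

---

Outside the runs, the algorithm needs only the values of $F$ at the outputs. Every output satisfies $\operatorname{gap}_{[m]}\le\operatorname{gap}_I\le\delta$, so it is nearly weakly Pareto optimal for the full problem.

## 4. CONVERGENCE ANALYSIS

Throughout this section, the solver is an arbitrary descent solver. We use two assumptions, of which the second implies the first.

**Assumption 4.1.** Every $F_i$ is pseudoconvex on $X$.

**Assumption 4.2.** Every $F_i$ is $\vartheta$-pseudoconvex on $X$ for a known $\vartheta\in(0,1]$. We put $\theta=\vartheta/m$.

We first measure the gain from averaging.

**Lemma 4.1.** *Suppose that Assumption 4.1 holds, and let $g>0$. There is $h>0$, depending only on $F$, $X$, and $g$, with the following property. If $x_1,\dots,x_p\in X$, $1\le p\le m$, satisfy $F_i(x_j)\le t$ for all $j$ and $F_i(x_1)\le t-g$, then their average $\bar x$ satisfies $F_i(\bar x)\le t-h$. Under Assumption 4.2, one may take $h=\theta g$.*

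*Proof.* For $p=1$, any $h\le g$ works. Let $p\ge2$, and let $y$ be the average of $x_2,\dots,x_p$. Then $F_i(y)\le t$ by Theorem 2.1, and $\bar x=x_1+(1-1/p)(y-x_1)$. Consider the continuous function
$$G_{i,p}(x,y)=\max\{F_i(x)+g,\,F_i(y)\}-F_i\big(x+(1-1/p)(y-x)\big)$$
on $X\times X$. By Theorem 2.1, it is at least $g$ if $F_i(y)\le F_i(x)$, and it is positive otherwise. By compactness, the finitely many functions $G_{i,p}$ have a common lower bound $h\in(0,g]$. Since $t-F_i(\bar x)\ge G_{i,p}(x_1,y)$, the first claim follows.

Under Assumption 4.2, put $q(\beta)=F_i(x_1+\beta(y-x_1))-(t-g)$. Then $q(0)\le0$ and $q(1)\le g$. Wherever $q(\beta)>0$, inequality (2.2) gives
$$\beta q'(\beta)\ge\vartheta\big(q(\beta)-q(0)\big)\ge\vartheta q(\beta).$$
Thus $\beta^{-\vartheta}q(\beta)$ is nondecreasing from any point at which it is positive. It follows that $q(\beta)\le\beta^\vartheta g$ on $(0,1]$. Finally, $(1-1/p)^\vartheta\le1-\vartheta/p\le1-\theta$, so $F_i(\bar x)\le t-\theta g$. □

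Call a grid *admissible* if the following holds for all $i$ and $0\le r<K$: whenever at most $m$ points of $X$ satisfy $F_i\le t_i(r)$ and one of them satisfies $F_i\le s_i(r)$, their average satisfies $F_i\le t_i(r+1)$.

Call a node $a\ne0$ *reachable* if some $y\in X$ satisfies
$$F_i(y)+\delta\le s_i(a_i)\qquad\text{for all }i\in I(a).\tag{4.1}$$

The next lemma is the core of the analysis.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds and that the grid is admissible. Then:*

1. *the starting point and the output of a run at a node $a$ satisfy $F\le t(a)$;*
2. *the output of a run at a reachable node serves that node;*
3. *when Algorithm 1 ends, every reachable node is served by a point of $\mathcal A$.*

*Proof.* (1) Fix $j\in[m]$. There are two cases.

*Case 1: $j\notin\Gamma$.* For each $k\in\Gamma$, we have $(a-e_k)_j=a_j$, and hence $F_j(x^k)\le t_j(a_j)$. Theorem 2.1 gives $F_j(\bar x)\le t_j(a_j)$.

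*Case 2: $j\in\Gamma$.* Now $a_j\ge1$, and every $k\in\Gamma$ has $F_j(x^k)\le t_j(a_j-1)$. Since $\Gamma$ is a cycle, $j=\pi(k)$ for some $k\in\Gamma$. For this $k$,
$$F_j(x^k)\le s_j\big((a-e_k)_j\big)\le s_j(a_j-1).$$
Admissibility gives $F_j(\bar x)\le t_j(a_j)$.

The output inherits these bounds for $j\in I(a)$ by (D1). For $j\notin I(a)$, it satisfies $F_j\le1\le t_j(0)$.

(2) Let $x$ be the output, and let $y$ satisfy (4.1). By (D2), some $i\in I(a)$ has $F_i(x)\le F_i(y)+\delta\le s_i(a_i)$. Together with (1), this shows that $x$ serves $a$.

(3) If $a$ is reachable and $I(a)=\{i\}$, the output of Step 1 for $i$ satisfies
$$F_i\le\min_XF_i+\delta\le s_i(a_i)\le t_i(a_i),$$
so it serves $a$.

For reachable nodes with $|I(a)|\ge2$, we show by induction on $a_1+\dots+a_m$ that $a$ is served at the end of its visit. Each $a-e_k$ with $k\in I(a)$ is nonzero. It is also reachable, because $I(a-e_k)\subseteq I(a)$ and the thresholds are nonincreasing. Hence all these nodes are served before $a$ is visited. Either $a$ is already served, or a run is made and (2) applies. □

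The *uniform grid* with parameters $K$ and $g>0$ is given by $t_i(r)=1-r/K$ and $s_i(r)=t_i(r)-g$.

**Lemma 4.3.** *Suppose that Assumption 4.1 holds and that the uniform grid is admissible. Then Algorithm 1 ends with $E(\mathcal A)\le g+\delta+1/K$.*

*Proof.* Given $y\in X$, let $a_i$ be the largest $r\in\{1,\dots,K\}$ with $F_i(y)+g+\delta\le t_i(r)$, and let $a_i=0$ if there is none. Since $t_i(K)=0$, we have $a_i<K$. By maximality,
$$t(a)\le F(y)+(g+\delta+1/K)\mathbf 1.$$
If $a\ne0$, then $a$ is reachable, and Lemma 4.2 gives $x\in\mathcal A$ with $F(x)\le t(a)$. If $a=0$, every point of $\mathcal A$ satisfies this inequality. □

**Theorem 4.1.** *Suppose that Assumption 4.1 holds. For every $\varepsilon>0$, there is $K_0$, depending only on $F$, $X$, and $\varepsilon$, with the following property. For every descent solver, Algorithm 1 on the uniform grid with $K\ge K_0$ and $g=\delta=\varepsilon/3$ ends with $E(\mathcal A)\le\varepsilon$.*

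*Proof.* Take $h$ from Lemma 4.1 and $K_0\ge\max\{1/h,3/\varepsilon\}$. The grid is then admissible, and Lemma 4.3 applies. □

Refining the grid gradually confines the runs to a thin layer around the front. This gives the optimal count.

**Theorem 4.2.** *Suppose that Assumption 4.2 holds, and let $C=\lceil m/\vartheta\rceil$. Apply Algorithm 1 successively on the uniform grids with $K=2,4,8,\dots$, $g=C/K$, and $\delta=1/K$, keeping the archive between stages. Then, for every descent solver and every $\varepsilon\in(0,1]$, we have $E(\mathcal A)\le\varepsilon$ after at most*
$$2m(3C+5)\left(\frac{4(C+2)}{\varepsilon}\right)^{m-1}$$
*runs.*

*Proof.* Since $\theta g\ge1/K$, each grid is admissible by Lemma 4.1. By Lemma 4.3, stage $K$ ends with error at most $(C+2)/K$. Let $\mathcal A'$ be the archive just before Step 2 of stage $K$. Then
$$E(\mathcal A')\le(2C+4)/K.\tag{4.2}$$
For $K>2$, this follows from the preceding stage. For $K=2$, it holds because the error of a nonempty set is at most $1$.

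Suppose that stage $K$ makes runs at both $a$ and $a+r\mathbf 1$, where $r\ge3C+4$. By Lemma 4.2(1), the starting point of the second run satisfies $F\le t(a)-(r/K)\mathbf 1$. By (4.2), some $x\in\mathcal A'$ satisfies
$$F(x)\le t(a)-\frac{r-2C-4}{K}\,\mathbf 1\le t(a)-g\mathbf 1.$$
This point serves $a$, so no run is made at $a$, a contradiction.

Thus each diagonal $a+\mathbb Z\mathbf 1$ of the grid carries at most $3C+4$ runs. Every diagonal contains a node with a zero coordinate, so there are at most $m(K+1)^{m-1}$ diagonals. Including Step 1, stage $K$ uses at most $m(3C+5)(2K)^{m-1}$ runs.

These bounds at least double from stage to stage, so their sum is at most twice the last one. The first stage with $K\ge(C+2)/\varepsilon$ has $K\le2(C+2)/\varepsilon$, and the result follows. □

A geometric grid steers the solver to one prescribed target.

**Theorem 4.3.** *Suppose that Assumption 4.2 holds. Let $z\in\mathbb R^m$ be attainable, that is, $F(y)\le z$ for some unknown $y\in X$. For $\varepsilon\in(0,1)$, put*
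$$K=\lceil\theta^{-1}\log(2/\varepsilon)\rceil,\quad \delta=\varepsilon/2,\quad s_i(r)=z_i+\delta,\quad t_i(r)=z_i+\delta+(1-\theta)^r.$$
*Then, for every descent solver, Algorithm 1 makes at most $m+m(K+1)^{m-1}$ runs and finds a point $x$ with $F(x)\le z+\varepsilon\mathbf 1$.*

*Proof.* We have $z\ge0$, so $t_i(0)\ge1$. Lemma 4.1 with $g=(1-\theta)^r$ shows that the grid is admissible. The point $y$ makes every nonzero node reachable. By Lemma 4.2(3), some $x\in\mathcal A$ serves $K\mathbf 1$. Since $(1-\theta)^K\le\varepsilon/2$, this point satisfies $F(x)\le z+\varepsilon\mathbf 1$.

By Lemma 4.2(2), the output of a run at $a$ serves $a$ with some label $i$. The thresholds are constant, so it also serves every later node $a+re_i$, $r\ge1$. Charge the run to the grid line through $a$ in direction $e_i$. No later node on this line needs a run, so no line is charged twice. There are $m(K+1)^{m-1}$ such lines, and Step 1 uses $m$ runs. □

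For convex objectives, it is natural to interpolate between outputs. The next proof combines Theorem 4.3 with the net construction of Dudley [6] and Bronshtein and Ivanov [1].

**Theorem 4.4.** *Let $m$ be fixed, and let all $F_i$ be convex. For every descent solver, repeated use of Algorithm 1 produces an archive with $E(\operatorname{conv}\mathcal A)\le\varepsilon$ in*
$$O\big(\varepsilon^{-(m-1)/2}\log^{2m-1}(1/\varepsilon)\big)$$
*runs as $\varepsilon\to0$. The implied constant depends only on $m$.*

*Proof.* Let $W=[-1,1]^{m-1}$, and use the convention $w_m=0$. For a nonempty compact convex $Y\subseteq X$, define
$$\varphi_Y(w)=\min_{x\in Y}\max_{i\in[m]}\big(F_i(x)-w_i\big),\qquad \Phi_Y(v)=\min_{w\in W}\Big\{\varphi_Y(w)+\tfrac12\|w-v\|^2\Big\}.$$
The function $\varphi_Y$ is convex and $1$-Lipschitz on $\mathbb R^{m-1}$, and it maps $W$ into $[0,2]$. The Moreau envelope $\Phi_Y$ has a $1$-Lipschitz gradient. Put $\eta=\varepsilon^2$ and $\ell=\log(1/\eta)$.

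*Evaluation of $\varphi_X$.* Given $w\in W$ and $\tau\in[0,2]$, apply the procedure of Theorem 4.3 with target $z=w+\tau\mathbf 1$ and accuracy $\eta$. Abort it if $z\not\ge0$ or if it would exceed the stated number of runs. Either we find $x$ with $\max_i(F_i(x)-w_i)\le\tau+\eta$, or $z$ is unattainable and $\varphi_X(w)>\tau$. Bisection on $\tau$ therefore uses $O(\ell^m)$ runs to obtain an archive point with
$$\varphi_X(w)\le\max_i\big(F_i(x)-w_i\big)\le\varphi_X(w)+2\eta.$$

*Evaluation of $\Phi_X$.* Consider a convex Lipschitz function on an interval whose values can be estimated within $\eta'\ge\eta$. Compare the estimates at the two trisection points, and discard the outer third next to the larger estimate. By convexity, the minimum over the remaining interval rises by at most $2\eta'$. Hence $O(\ell)$ estimates locate a point whose value is within $O(\eta'\ell)$ of the minimum.

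Partial minimization over coordinates of $W$ preserves convexity and Lipschitz constants. We can thus nest this search $m-1$ times. For $v\in[-2,2]^{m-1}$, it solves the problem defining $\Phi_X(v)$ within $O(\eta\ell^{m-1})$, using $O(\ell^{m-1})$ evaluations of $\varphi_X$. We include an evaluation at the point returned.

*The net.* Do this for each $v$ in a $\sqrt\varepsilon$-net of $[-2,2]^{m-1}$ with $O(\varepsilon^{-(m-1)/2})$ points. This takes the stated number of runs. Let $Y$ be the convex hull of the final archive, and put $D=\Phi_Y-\Phi_X$. For small $\varepsilon$, we have $D\le\varepsilon$ on the net.

The function $D$ is nonnegative on $\mathbb R^{m-1}$ and has a $2$-Lipschitz gradient. Therefore $\|\nabla D\|^2\le4D$, and
$$D(v')\le\big(\sqrt{D(v)}+\|v'-v\|\big)^2.$$
It follows that $D\le4\varepsilon$ on $[-2,2]^{m-1}$.

For $w\in W$, choose $\xi\in\partial\varphi_Y(w)$. Then $\|\xi\|\le1$, and $w$ attains the minimum in $\Phi_Y(w+\xi)$. Hence
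$$\varphi_Y(w)-\varphi_X(w)\le D(w+\xi)\le4\varepsilon.$$
Given $y\in X$, take $w_i=F_i(y)-F_m(y)$. Then $\varphi_X(w)\le F_m(y)$, so some $x\in Y$ satisfies $F(x)\le F(y)+4\varepsilon\mathbf 1$. Replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. □

We next examine the sharpness of these bounds.

**Proposition 4.1.** *Each of the following holds for some problem (2.1) with $n=m$ and $F(x)=x$.*

1. *Every finite set $\mathcal A\subseteq X$ with $E(\mathcal A)\le\varepsilon$ has at least $(m\varepsilon)^{-(m-1)}$ points.*
2. *Every finite set $\mathcal A\subseteq X$ with $E(\operatorname{conv}\mathcal A)\le\varepsilon$ has at least $c_m\varepsilon^{-(m-1)/2}$ points, where $c_m>0$.*
3. *For some descent solver, initial point, and attainable target, meeting the target within $\varepsilon$ takes at least $(m-1)\log(1/(m\varepsilon))$ runs, if all starts lie in the convex hull of the initial point and earlier outputs.*

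*Proof.* (1) Let $X$ be the unit simplex. For $x\in X$, the set $\{y\in X:x\le y+\varepsilon\mathbf 1\}$ lies in a copy of $X$ scaled by $m\varepsilon$. Compare $(m-1)$-dimensional volumes.

(2) Let $X=\{(\mathbf 1-u)/2:\|u\|\le1\}$. For a unit vector $\lambda\ge0$, apply the error bound to $y=(\mathbf 1-\lambda)/2$. Some point of $\operatorname{conv}\mathcal A$, and hence some point $x=(\mathbf 1-u)/2$ of $\mathcal A$, satisfies $\lambda^\top x\le\lambda^\top y+\sqrt m\,\varepsilon$. This gives $\|u-\lambda\|^2\le4\sqrt m\,\varepsilon$. Thus $|\mathcal A|$ balls of radius $O(\sqrt\varepsilon)$ cover the nonnegative part of the unit sphere.

(3) Let $X=[0,1]^m$, with initial point $\mathbf 1$ and target $0$. The solver sets the coordinates outside $I$ to $1$ and a smallest coordinate within $I$ to $0$. This satisfies (D1) and (D2). If $I\ne[m]$, the output has coordinate sum at least $1$. Otherwise, at most a fraction $1/m$ of the sum is lost. After $k$ runs, every point of the convex hull has coordinate sum at least $(1-1/m)^k\ge e^{-k/(m-1)}$. Meeting the target requires a sum of at most $m\varepsilon$. □

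Thus Theorem 4.2 has the optimal order, and Theorem 4.4 has it up to logarithms. Theorem 4.3 has the optimal order for $m=2$ among the schemes in (3). We do not claim this for $m\ge3$.

**Remark 4.1.** Runs on single objectives and on the full family do not suffice. Let $F(x)=x$ on the triangle with vertices $(1,0,0)$, $(0,1,0)$, and $(1/4,1/4,1)$. All minimizers of single objectives lie on the edge $x_3=0$. By (D1), runs on the full family that start on this edge end on it. Every subset of the edge has error at least $1/4$.

## 5. COMPARISON WITH STARTING POINTS CHOSEN IN ADVANCE

Multistart is known to be expensive on multimodal problems, where the right basin is rarely sampled; see [7, Appendix B.7] for a recent discussion. The two examples below are strongly convex. By Remark 2.1 and Theorem 4.2, their fronts are recovered with $O(1/\varepsilon)$ runs of any descent solver.

**5.1. Trust-region steps.** The methods of [2, 15] set $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ solves
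$$\min_{\|d\|\le\Delta_k}\ \max_i\Big\{\nabla F_i(x_k)^\top d+\tfrac12\max\{0,\,d^\top\nabla^2F_i(x_k)d\}\Big\}.\tag{5.1}$$
The acceptance rule affects only $\alpha_k$ and $\Delta_k$. For $b\in\{-1,1\}^n$, consider
$$F_1(x)=\frac{\|x-b\|^2}{4n},\qquad F_2(x)=\frac{\|x+b\|^2}{4n}.$$
Both objectives map $[-1,1]^n$ onto $[0,1]$, and the Pareto set is the segment from $-b$ to $b$.

**Theorem 5.1.** *Let $\tau\in(0,1)$, and fix any $M<\frac12e^{\tau^2n/2}$ starting points in $[-1,1]^n$. There is $b$ such that, for all radii and step lengths, every iterate of every run on $(F_1,F_2)$ satisfies*
$$\min\{F_1(x_k),F_2(x_k)\}\ge(1-\tau)^2/4 .$$
*In particular, the error of the outputs is at least $(1-\tau)^2/4$. For independent uniform starts and any fixed $b$, the same holds with probability at least $1-2Me^{-\tau^2n/2}$.*

*Proof.* The objective in (5.1) is $(2x_k^\top d+2|b^\top d|+\|d\|^2)/(4n)$. Write $d=\beta b+d'$ with $d'\perp b$. The contribution of $\beta$ to the numerator is
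$$2\beta\, b^\top x_k+2n|\beta|+n\beta^2,$$
which is positive if $\beta\ne0$ and $|b^\top x_k|\le n$. Since $\|d'\|\le\|d\|$, the solution has $\beta=0$. By induction, $b^\top x_k=b^\top x_0$ for all $k$.

Hoeffding's inequality gives
$$\mathbb P\big(|b^\top x_0|>\tau n\big)\le2e^{-\tau^2n/2}.$$
This holds for fixed $x_0$ and uniform $b$, and also for fixed $b$ and uniform $x_0$. Take a union bound over the starts. If $|b^\top x|\le\tau n$, projection onto $b$ shows that $\|x\pm b\|^2\ge n(1-\tau)^2$. □

**5.2. Backtracking.** One might expect the dimension to affect only the constant in the rate of random multistart. We now show that backtracking can put it in the exponent.

Fix $\sigma\in(0,1/2)$ and $\zeta\in(0,1)$. In steepest descent [9], $-d_k$ is the vector of least norm in the convex hull of the gradients at $x_k$. The step length $\alpha_k$ is the largest $\alpha\in\{1,\zeta,\zeta^2,\dots\}$ such that
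$$F_i(x_k+\alpha d_k)\le T_{i,k}+\sigma\alpha\nabla F_i(x_k)^\top d_k\qquad\text{for all }i.\tag{5.2}$$
We assume only that $T_{i,0}=F_i(x_0)$ and $T_{i,k}\ge F_i(x_k)$. This covers the monotone rule, the max-type and average-type rules of [12], and the $T_k$ rule of [15].

**Theorem 5.2.** *For every $n\ge2$, $\sigma\in(0,1/2)$, and $\zeta\in(0,1)$, there are smooth strongly convex functions $F_1,F_2$ on $\mathbb R^n$ with the following properties. The origin is Pareto optimal, $F(0)=0$, and every run of steepest descent with (5.2) from $x_0\in[-1,1]^n$ satisfies*
$$\max_iF_i(x_k)\ge\frac{(1-2\sigma)\zeta(1-\zeta)}{32}\,\max_iF_i(x_0),\qquad k\ge0.\tag{5.3}$$
*If $x_0$ is uniform on the cube, the probability that some $x_k$, $k\ge0$, satisfies $F(x_k)\le\varepsilon\mathbf 1$ is $\Theta(\varepsilon^{(n+1)/2})$ as $\varepsilon\to0$. This is the same order as for $x_0$ alone.*

*Proof.* Replacing $F(x)$ by $\lambda^{-2}F(\lambda x)$ rescales the runs and preserves the step lengths. It therefore suffices to treat starts in a sufficiently small cube around the origin.

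*Construction.* Write $x=(v,u)\in\mathbb R\times\mathbb R^{n-1}$ and $r=\|u\|^2$. Put
$$\kappa=1-2\sigma,\qquad\tau=\tfrac12\kappa\zeta(1-\zeta),\qquad\gamma=\tfrac13\big(\tau-2\kappa+\tfrac12\kappa^3\big),$$
and define
$$p=-vr+\gamma r^2,\qquad f=\tfrac12\|x\|^2+p,\qquad c=v+\tfrac12\kappa r,\qquad F_1=f+c,\qquad F_2=f-c.$$
The Hessians at the origin are $\operatorname{diag}(1,(1\pm\kappa)I)$, which are positive definite. Multiply $p$ by $\chi(x/R)$, where $\chi$ is smooth, compactly supported, and equal to $1$ near the origin. The Hessian of this product is uniformly $O(R)$. For small $R$, both objectives become strongly convex on $\mathbb R^n$ and are unchanged near the origin. The origin minimizes $F_1+F_2$, so it is Pareto optimal.

Set $w=v+\kappa r$ and $\rho=|w|+r$. Then
$$\max_iF_i=f+|c|=\tfrac12r+\big|w-\tfrac12\kappa r\big|+O(\rho^2).$$
The sum of the first two terms on the right lies between $\rho/3$ and $\rho$. Hence, near the origin,
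$$\rho/4\le\max_iF_i\le2\rho.\tag{5.4}$$

*One step.* We have $\nabla f=(v-r,(1-2v+4\gamma r)u)$ and $\nabla c=(1,\kappa u)$. Near the origin, $-d$ is the projection of $\nabla f$ onto $(\nabla c)^\perp$. Thus $\nabla F_i^\top d=-\|d\|^2$ for both $i$, and
$$d=\psi\,(\kappa r,-u),\qquad\psi=\frac{1-2v+4\gamma r-\kappa(v-r)}{1+\kappa^2r}=1+O(\rho).$$
A step of length $\alpha$ gives
$$r^+=(1-\alpha\psi)^2r,\qquad w^+=w-\kappa\,\alpha\psi(1-\alpha\psi)\,r.\tag{5.5}$$

Since $(1+\kappa)/2=1-\sigma$, Taylor's theorem shows that $\alpha=\zeta$ passes the monotone test for both objectives near the origin. Since $1/2<1-\sigma$, the unit step passes it for $F_2$. Hence $\alpha_k\in\{1,\zeta\}$ for all permitted reference values.

For $F_1$ and the unit step, we have $p(x+d)=O(r\rho^3)$ and $\nabla p^\top d=\psi r(2v-\kappa r-4\gamma r)$. Therefore
$$\begin{aligned}F_1(x+d)-F_1(x)+\sigma\|d\|^2&=-\tfrac12\kappa^3\psi^2r^2+p(x+d)-p(x)-\nabla p^\top d\\&=r\big[-v+(\kappa+3\gamma-\tfrac12\kappa^3)r+O(\rho^2)\big]\\&=r\big[\tau r-w+O(\rho^2)\big].\end{aligned}\tag{5.6}$$

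*The whole run.* While $\rho_k$ is small, (5.5) gives $r_{k+1}\le(1-\zeta/2)^2r_k$ and $|w_{k+1}-w_k|\le r_k$. By induction, $\rho_k=O(\rho_0)$ for all $k$, and $\sum_{j\ge k}r_j=O(r_k)$. A unit step changes $w_k$ by $O(\rho_0r_k)$. A step of length $\zeta$ changes it by $-2\tau r_k+O(\rho_0r_k)$.

If $r_0=0$, the run is constant and (5.3) holds. Otherwise, since $T_{i,0}=F_i(x_0)$, the sign of (5.6) decides the first step.

*Case 1: $\alpha_0=1$.* Then $w_0\ge\tau r_0-O(\rho_0^2)$ and $r_1=O(\rho_0^3)$. Hence $w_k=w_0+O(\rho_0^2)$ for all $k$. Also $\tau\rho_0\le(1+\tau)|w_0|+O(\rho_0^2)$.

*Case 2: $\alpha_0=\zeta$.* Then $w_0\le\tau r_0+O(\rho_0^2)$, and
$$w_k\le w_0-2\tau r_0+O(\rho_0^2)\qquad\text{for all }k\ge1.$$
If $w_0\le0$, this gives $-w_k\ge\tau\rho_0-O(\rho_0^2)$. If $w_0>0$, it gives $-w_k\ge\tau r_0-O(\rho_0^2)$, while $\rho_0\le(1+\tau)r_0+O(\rho_0^2)$.

In both cases, since $\tau\le1/8$, we obtain for small $\rho_0$ that
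$$\rho_k\ge|w_k|\ge\frac{\tau}{1+\tau}\rho_0-O(\rho_0^2)\ge\frac\tau2\rho_0,\qquad k\ge1.$$
Together with (5.4), this proves (5.3).

Finally, the map $(v,u)\mapsto(w,u)$ preserves volume. Hence the volume of $\{\rho\le\eta\}$ is a constant multiple of $\eta^{(n+1)/2}$. The probability estimates follow from (5.3) and (5.4). □

By a union bound, $M$ uniform starts on this problem leave an error of at least a constant times $M^{-2/(n+1)}$, with probability at least $1/2$. Algorithm 1 reaches error $O(1/M)$ with the same monotone steepest descent method as its solver.

## 6. CONCLUSION

For pseudoconvex objectives, two standard properties of a descent method, dominance of the starting point and approximate criticality, are enough to compute the whole Pareto front. The method must be run on subfamilies of the objectives, with starts chosen from earlier outputs. Under $\vartheta$-pseudoconvexity and for fixed $m$, the number of runs has the same order as the number of points needed in the worst case to represent the front. Starts chosen in advance give no such guarantee, even for two strongly convex objectives.

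Three questions remain open. We do not know the exact number of runs needed to meet one target when $m\ge3$, or the best dependence of the constants on $m$. We also do not know how far the argument extends to local fronts of objectives that are not pseudoconvex. The practical performance of Algorithm 1 has not been tested here.
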